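# Sharp Exponential Thresholds for Imputing Categorical Data with Rank-Probit Mixture Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet process mixture copula of Feldman and Kowal imputes unordered categorical variables through the rank-probit likelihood. We determine how far this strategy can scale. Consider $n\ge q^2$ records of $q$ independent and identically distributed variables with $K\ge3$ levels, with entries missing completely at random. Fit the model with its default number of factors and truncation level $H\le\infty$. We prove that the Kullback–Leibler risk per missing entry, maximized over the marginal distribution, stays bounded away from zero as $q\to\infty$ if $\min(n,H)\le e^{rq}$ for some $r<\log(K/2)$. It tends to zero if $\min(n,H)\ge e^{rq}$ for some $r>\log(K/2)$. Under the multinomial probit link, the same latent model and prior need only $q^2$ records.

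For unrestricted mixtures with exponentially many components, fit to unlimited data with a fixed share of complete cases, we find the threshold for every marginal distribution with full support. The limiting total variation error jumps from one to zero at an explicit entropy gap. Finally, for fixed $q$, even $K$, and the default number of factors, posterior consistency at every marginal distribution holds if and only if $H\ge(K/2)^q$.

## 1 Introduction

Surveys and administrative files routinely contain dozens of unordered categorical variables, many of them incomplete. A joint imputation model for such data must be flexible, but it must also learn simple distributions from realistic sample sizes. The simplest test is a collection of independent variables with values missing completely at random (MCAR). Imputing each variable from its own observed frequencies is then accurate, however many variables there are.

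Feldman and Kowal (2022b) proposed a Gaussian mixture copula (GMC) for imputing many variables of mixed types. It places a Dirichlet process (DP) mixture on latent factors, following Chandra et al. (2023), in order to limit the number of clusters in high dimensions. Unordered variables enter through the extended rank-probit likelihood (RPL; Feldman and Kowal, 2022a). The accompanying consistency theory is stated for a single Gaussian copula with ordered variables, and the authors suggest that it extends to mixtures. We ask how strong such an extension could be for unordered variables.

Under the RPL, a variable with $K$ levels has $K$ latent coordinates, and level $l$ corresponds to the event that only the $l$th coordinate is positive. The other sign patterns correspond to no observation. We call their total probability the *leak*. Since the likelihood is not normalized, it rewards a small leak as well as a good fit.

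As a motivating example, take a questionnaire with ten independent items, each with four levels. A nearly degenerate Gaussian can serve two levels of an item with almost no leak, by making their coordinates negatives of one another. We show that it cannot serve three. A leak-free mixture therefore needs $2^{10}=1024$ components. Theorem 3 shows that 1024 is also the smallest truncation level that gives consistent imputation for all level frequencies.

The literature does not appear to address this question. Theory for the rank likelihood of Hoff (2007) concerns ordered variables (Murray et al., 2013; Feldman and Gu, 2026; Hoff and Basu, 2026). Recent contraction results with missing data use normalized likelihoods (Chérief-Abdellatif and Näf, 2026). The sign representation comes from the diagonal orthant model of Johndrow et al. (2013). The closest analysis is that of Wojnowicz et al. (2022), who distinguish the normalized and unnormalized likelihoods for regression with one categorical response and independent latent coordinates. They use the latter as an approximation to the former. Counting mixture components by covering a sample space with support sets is an idea from the study of discrete exponential families (Montúfar, 2013).

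Such a count does not by itself yield a statistical lower bound. A leak is harmless if it multiplies all probabilities by the same constant. Moreover, an untruncated DP has infinitely many components, and its clusters may have as many parameters as observations. We overcome both difficulties and obtain three results for $q$ i.i.d. variables with $K\ge3$ levels under MCAR.

1. With the default number of factors and $n\ge q^2$, the worst-case Kullback–Leibler risk per missing entry has a sharp threshold at $\min(n,H)=(K/2)^{q+o(q)}$. This includes the untruncated DP. The threshold disappears under the multinomial probit link.
2. For unrestricted mixtures with exponentially many components, unlimited data, and a fixed share of complete cases, each marginal distribution with full support has its own explicit threshold. Below it, nearly all imputed records lie in a set of exponentially small true probability.
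3. For fixed $q$, even $K$, and the default number of factors, exactly $(K/2)^q$ components are needed for posterior consistency at every marginal distribution.

Section 2 describes the model and the imputation risk. Section 3 gives the sample size threshold, and Section 4 gives the thresholds for the number of components. Section 5 concludes. All proofs are in the supplement.

## 2 Rank-Probit Copula Models for Categorical Data

### 2.1 The Latent Factor Mixture

Fix $K\ge3$ and write $[K]=\{1,\dots,K\}$. Each record $y_i\in[K]^q$ has a latent vector $z_i\in\mathbb R^{Kq}$, made of $q$ blocks of length $K$. The model of Feldman and Kowal (2022b) is
$$
\eta_i\sim\sum_{h=1}^H\pi_hN_k(\mu_h,\Delta_h),\qquad z_i\mid\eta_i\sim N_{Kq}(\Lambda\eta_i,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_j^2). \tag{1}
$$
We use their prior $\Pi$ on the parameters $\theta$:

- The weights are $\pi_h=V_h\prod_{l<h}(1-V_l)$, with $V_h\sim\mathrm{Beta}(1,\alpha)$ and a gamma prior on $\alpha$. If $H<\infty$, then $V_H=1$.
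- Independently across $h$, $\Delta_h\sim\mathrm{IW}_k(k+2,\delta^2I)$ and $\mu_h\mid\Delta_h\sim N_k(\mu_0,\Delta_h/\kappa_0)$.
- The $\sigma_j^{-2}$ have gamma priors, and $\Lambda$ has the multiplicative gamma process prior of Bhattacharya and Dunson (2011).

All scalar hyperparameters are fixed, and the entries of $\mu_0$ are bounded. Throughout, $1\le k\le Kq$. Some results require $k\ge2q+1$, which the default $k=\lceil0.7Kq\rceil$ satisfies.

For $y\in[K]^d$, define the *cell*
$$
O_y=\{z\in\mathbb R^{Kd}: z_{t,y_t}>0\text{ and }z_{tl}<0\text{ for all }t\le d,\ l\ne y_t\}.
$$
The *cell vector* of a distribution on $\mathbb R^{Kd}$ is the sub-probability $Q(y)=P(z\in O_y)$. Its total mass is $|Q|$, so its leak is $1-|Q|$. The RPL of a complete record is $Q_\theta(y_i)$, where $Q_\theta$ is the cell vector of (1).

### 2.2 Imputation with Missing Data

For a partially observed array $x$, let $Q(x)$ be the sum of $Q(y)$ over its completions $y$. The Gibbs sampler of Feldman and Kowal (2022b, Supplement C.2) draws a missing level in proportion to its orthant probability, and then draws the latent block within that orthant. It therefore targets the posterior proportional to $\prod_iQ_\theta(y_i^{obs})\,\Pi(d\theta)$, with imputation distribution
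$$
M(\boldsymbol Y^{mis}\mid \boldsymbol Y^{obs})=\frac{M(\boldsymbol Y)}{M(\boldsymbol Y^{obs})},\qquad M(\boldsymbol y)=\int\prod_{i=1}^nQ_\theta(y_i)\,\Pi(d\theta).
$$

Suppose the $N=nq$ entries of $\boldsymbol Y$ are i.i.d. from a distribution $p$ on $[K]$. Unless stated otherwise, each entry is deleted independently with a fixed probability $\gamma\in(0,1)$. Write $p(x)$ for the product of the probabilities of the entries present in $x$. The Kullback–Leibler risk per missing entry is
$$
\mathcal R(p)=\frac1{\gamma N}\,E\log\frac{p(\boldsymbol Y^{mis})}{M(\boldsymbol Y^{mis}\mid\boldsymbol Y^{obs})}.
$$

For any positive sub-probability $Q$ on $[K]^d$, define the *loss*
$$
L_\gamma(p,Q)=E\log\{p(X)/Q(X)\},
$$
where $X$ is a draw from $p^{\otimes d}$ after deletion at rate $\gamma$. The complete-data loss is $L_0$. The log-sum inequality gives $0\le L_\gamma\le L_0$, and
$$
\gamma N\,\mathcal R(p)=L_0(p,M)-L_\gamma(p,M). \tag{2}
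$$

## 3 The Sample Size Threshold

### 3.1 Derivation and Theory

Let $\mathcal H$ denote entropy, $\mathcal H_2$ binary entropy, and $D(\nu\|Q)=\sum\nu\log(\nu/Q)$. Define
$$
g(p)=\mathcal H_2\big(\max\{\tfrac12,p_1,\dots,p_K\}\big),\qquad r^*(p)=\mathcal H(p)-g(p).
$$
For the uniform distribution, $r^*=\log(K/2)$. Our main tool says that a Gaussian with little leak carries, on average, at most about two levels per variable. Its constant does not depend on the dimension or the covariance.

**Lemma 1.** *For every $\epsilon>0$ there is a constant $A=A(K,\epsilon)>0$ with the following property. If $Q$ is the cell vector of a nondegenerate Gaussian on $\mathbb R^{Kd}$, and $\nu$ is a distribution on $[K]^d$ with marginals $\nu_t$, then*
$$
\mathcal H(\nu)\le\sum_{t=1}^dg(\nu_t)+\epsilon d+A\,D(\nu\|Q).
$$

Informally, the remaining entropy of $r^*(p)$ per variable must be carried by the cluster label. There are at most $\min(n,H)$ occupied clusters, so a label carries at most $\log\min(n,H)$. This suggests the following threshold.

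**Theorem 1.** *Let $q\to\infty$, with $n\ge q^2$, $H\in\{1,2,\dots,\infty\}$, and $k$ allowed to depend on $q$.*

*(a) If $\min(n,H)\le e^{rq}$ for a constant $r<\log(K/2)$, then $\liminf_{q\to\infty}\sup_p\mathcal R(p)>0$.*

*(b) If $\min(n,H)\ge e^{rq}$ for a constant $r>\log(K/2)$, and $k\ge2q+1$, then $\sup_p\mathcal R(p)\to0$.*

In part (a), the supremum may be restricted to a finite set of distributions with full support that does not depend on $q$. The result concerns the exact posterior, so better computation cannot remove the error.

The proof also explains why the leak does not cancel in (2). The loss per entry is positive at the uniform distribution and small near a point mass, so it has a nonzero slope somewhere between them. At such a point, the likelihood can be increased at first order by filling in missing values from the wrong distribution, while the entropy cost is of second order.

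### 3.2 The Role of the Link

The multinomial probit link assigns level $l$ when the $l$th latent coordinate is the largest (Albert and Chib, 1993). It has been used for Gaussian copula imputation by Zhao et al. (2022). Its cells partition the latent space up to a null set.

**Proposition 1.** *Keep model (1) and the prior $\Pi$, but use the multinomial probit cells. If $q\to\infty$ and $n\ge q^2$, then $\sup_p\mathcal R(p)\to0$ for any choice of $H$ and $k$.*

Thus the exponential requirement in Theorem 1 is due to the RPL link.

## 4 Thresholds for the Number of Components

We now let $n\to\infty$ with $q$ and $H<\infty$ fixed. A property of $\theta$ holds *in the limit* if its posterior probability tends to one almost surely.

### 4.1 A Zero–One Law for Each Marginal Distribution

Take $k=Kq$, so that (1) is the unrestricted GMC with $H$ components. Draw a new record from $p^{\otimes q}$, delete entries at rate $\gamma$ to obtain $x$, and complete it with probabilities $Q_\theta(y)/Q_\theta(x)$. Let $P^{imp}_\theta$ be the distribution of the completed record.

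**Theorem 2.** *Let $p$ have full support, $k=Kq$, and $q^{-1}\log H\to r\in(0,\infty)$. Suppose each record is independently left complete with a fixed probability $\omega\in(0,1)$, and otherwise undergoes deletion at rate $\gamma$. There are $c>0$ and $\epsilon_q\to0$ such that, for every large $q$, the following hold in the limit.*

*(a) If $r<r^*(p)$, there is a set $\mathcal A_\theta\subset[K]^q$ with*
$$
p^{\otimes q}(\mathcal A_\theta)\le e^{-cq}\qquad\text{and}\qquad P^{imp}_\theta(\mathcal A_\theta)\ge1-\epsilon_q.
$$

*(b) If $r>r^*(p)$, then $\|P_\theta^{imp}-p^{\otimes q}\|_{TV}\le\epsilon_q$.*

Below the threshold, one imputed record can be distinguished from a real one almost without error. This holds however small the fixed missing rate is. The quantity $r^*(p)$ is an entropy of the kind introduced by Körner (1973), here for the family of two-element subsets of $[K]$.

### 4.2 Posterior Consistency in Fixed Dimension

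We return to the missingness mechanism of Section 2.2. Given $\theta$, all imputation distributions are conditionals of $\bar Q_\theta=Q_\theta/|Q_\theta|$.

**Theorem 3.** *Fix $q\ge1$ and $H<\infty$.*

*(a) If $H<(K/2)^q$, there are $\epsilon>0$ and a distribution $p$ with full support such that $\|\bar Q_\theta-p^{\otimes q}\|_{TV}>\epsilon$ in the limit.*

*(b) If $H\ge\lceil K/2\rceil^q$ and $k\ge2q+1$, then for every $p$ and every $\epsilon>0$, $\|\bar Q_\theta-p^{\otimes q}\|_{TV}\le\epsilon$ in the limit.*

For even $K$, the two bounds match exactly.

## 5 Conclusion

Guarantees for the rank-probit mixture copula cannot avoid exponential dependence on the number of unordered variables with three or more levels. The obstruction already appears for independent MCAR data, where the worst-case exponent is exactly $\log(K/2)$. For the same data, the multinomial probit link removes it.

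These results concern purely categorical data, and they do not bear on the margin adjustment for numeric variables. Nor do they imply a failure of the data analysis in Feldman and Kowal (2022b), which has only three categorical variables with more than two levels.

Several questions remain. The constant in Lemma 1 comes from compactness, so our lower bounds give no numerical error at a particular sample size. For odd $K$, the exact truncation level in Theorem 3 is open. We also do not know whether the finite-sample threshold for the DP equals $r^*(p)$ for each individual $p$.

---

# Supplement

Let $\mathcal Q_{d,J}$ be the set of cell vectors of mixtures of at most $J$ nondegenerate Gaussians on $\mathbb R^{Kd}$. Under tensor products, the numbers of components multiply and the losses $L_\gamma$ add. A standard Gaussian block gives each cell probability $2^{-K}$, so its loss is at most $K\log2$.

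Adding one point to carry the leak turns $D(\nu\|Q)$ into an ordinary Kullback–Leibler divergence. Hence convexity, data processing, and Pinsker's inequality all apply. The letter $C$ denotes constants that may change between occurrences.

## A Auxiliary Results

### A.1 Proof of Lemma 1

*One block.* We first find $A$ such that
$$
r^*(v)\le\epsilon+A\,D(v\|u) \tag{3}
$$
for every distribution $v$ on $[K]$ and every cell vector $u$ of a log-concave density on $\mathbb R^K$.

Suppose there is no such $A$. Since $r^*\le\log K$, there are sequences with $r^*(v^m)>\epsilon$ and $D(v^m\|u^m)\to0$. Along a subsequence, $v^m$ and $u^m$ converge to the same probability vector $v$, and $r^*(v)\ge\epsilon$. The function $r^*$ vanishes on distributions with at most two support points, so we may assume $v_1,v_2,v_3>0$.

Positive rescaling of coordinates preserves cells, so normalize each latent coordinate to have second moment one. We use the following standard facts about log-concave probability measures (Borell, 1974):

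- The class is closed under weak limits, and its members have convex supports.
- On the line, each member is a point mass or has a density, and it satisfies $EZ^4\le C(EZ^2)^2$.

A subsequence thus converges weakly to a log-concave measure whose coordinates still have second moment one. None of these coordinates has an atom at zero. The cells are therefore continuity sets, and the limit has cell vector $v$.

The convex support of the limit meets $O_1,O_2,O_3$. Since there is no leak, it avoids the open set
$$
W=\{\text{at least two coordinates are positive}\}\cup\{\text{all coordinates are negative}\}.
$$
Choose a point of the support in each of the three cells. Along the segment from the first to the second, coordinates 1 and 2 change sign and all others stay negative. To avoid $W$, both changes must occur at the same point $w^{12}$. Define $w^{13}$ and $w^{23}$ likewise. The average of these three points is in the support and has all coordinates negative. This contradiction proves (3).

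*Many blocks.* Factor $Q(y)=\prod_tu_t(y_t\mid y_{<t})$, where $u_t$ is the cell vector of block $t$ given that the earlier blocks lie in $O_{y_{<t}}$. The conditioning event is convex, so block $t$ has a log-concave conditional density (Prékopa, 1973).

Apply (3) to $\nu(\cdot\mid y_{<t})$ and $u_t(\cdot\mid y_{<t})$, average under $\nu$, and sum over $t$. The chain rules give
$$
\mathcal H(\nu)\le\sum_tE\,g\{\nu(\cdot\mid Y_{<t})\}+\epsilon d+A\,D(\nu\|Q).
$$
The function $g$ is concave, because $\mathcal H_2$ is concave and nonincreasing on $[1/2,1]$ and a maximum is convex. Jensen's inequality finishes the proof. ∎

### A.2 Tools for the Lower Bounds

**Lemma 2.** *Let $\epsilon$ and $A$ be as in Lemma 1.*

*(i) For $Q\in\mathcal Q_{d,1}$, call $y$ light if $Q(y)\le e^{-d(\log2+2\epsilon)}$, and heavy otherwise. The light cells have total mass at most $e^{-\epsilon d/(A+1)}$.*

*(ii) For $Q\in\mathcal Q_{d,J}$, we have $A\,L_0(p,Q)\ge d\{r^*(p)-\epsilon\}-\log J$.*

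*Proof.* (i) Suppose the light cells have mass $e^{-a}>0$, and let $\nu$ be $Q$ conditioned on them. Then $D(\nu\|Q)=a$ and $\mathcal H(\nu)\ge d(\log2+2\epsilon)-a$. Since $g\le\log2$, Lemma 1 gives $(A+1)a\ge\epsilon d$.

(ii) Write $Q=\sum_h\pi_hQ_h$. Draw $Y\sim p^{\otimes d}$, and then a label $S$ with probabilities $\pi_hQ_h(Y)/Q(Y)$. If $\nu$ is their joint distribution, then
$$
L_0(p,Q)=D(\nu_S\|\pi)+E\,D(\nu_{Y\mid S}\|Q_S)\ge E\,D(\nu_{Y\mid S}\|Q_S). \tag{4}
$$
Lemma 1 and the concavity of $g$ now give
$$
d\,\mathcal H(p)-\log J\le\mathcal H(Y\mid S)\le d\,g(p)+\epsilon d+A\,L_0(p,Q).\qquad∎
$$

**Lemma 3.** *Let $p^{(0)},\dots,p^{(m)}$ be equally spaced on the segment between two fixed distributions with full support. There are $m_0$ and $C$, depending only on the endpoints and $\gamma$, such that*
$$
L_\gamma(p^{(i)},Q)\le L_0(p^{(i+1)},Q)+Cd/m^2
$$
*for all $m\ge m_0$, all $i<m$, and all positive sub-probabilities $Q$ on $[K]^d$.*

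*Proof.* Put $p=p^{(i)}$, $s=p^{(i+1)}$, and $w=p+(s-p)/\gamma$. For large $m$, $w$ is a distribution with full support. Fill the missing entries of $X$ independently from $w$. The resulting array $Y'$ has distribution $s^{\otimes d}$, and Jensen's inequality gives
$$
E\log Q(X)\ge E\log Q(Y')+\gamma d\,\mathcal H(w).
$$
Hence
$$
L_\gamma(p,Q)\le L_0(s,Q)+d\{\mathcal H(s)-(1-\gamma)\mathcal H(p)-\gamma\mathcal H(w)\}.
$$
The expression in braces equals $\gamma D(w\|p)-D(s\|p)$. This is at most $\gamma^{-1}\sum_l(s_l-p_l)^2/p_l\le C/m^2$. ∎

### A.3 Tools for the Upper Bounds

A *block family with $f$ factors* is a finite set of distributions of $b+\Gamma\xi+e$. Here $b\in\mathbb R^K$ and $\Gamma\in\mathbb R^{K\times f}$ are common to the family, $e\sim N_K(0,I)$, and $\xi$ is an independent nondegenerate Gaussian on $\mathbb R^f$ that depends on the member. We allow $f=0$.

**Lemma 4.** *For every $\epsilon>0$ there is a block family with two factors such that every distribution $v$ supported on a pair $\{s,s+1\}$, taken modulo $K$, satisfies $D(v\|u)\le\epsilon$ for the cell vector $u$ of some member.*

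*Proof.* By compactness, there are finitely many distributions $v'$, each with support exactly such a pair, for which every $v$ has $D(v\|v')<\epsilon/2$ for some $v'$.

Let $\Gamma$ have rows $a_l=(\cos(2\pi l/K),\sin(2\pi l/K))$. The polygon $\{x:a_l'x\le1\text{ for all }l\}$ has a vertex $x_s$ at which exactly constraints $s$ and $s+1$ are tight. Choose $w_s$ with $a_s'w_s=1$ and $a_{s+1}'w_s=-1$. Set $b=-T^2\boldsymbol1$ and
$$
\xi\sim N_2\big(T^2x_s+T\Phi^{-1}(v_s')w_s,\ T^2w_sw_s'+I\big).
$$
As $T\to\infty$, $(z_s,z_{s+1})/T$ converges in distribution to $(G,-G)$, where $G\sim N(\Phi^{-1}(v'_s),1)$. The other coordinates tend to $-\infty$ in probability. Thus the cell vector tends to $v'$, and one large $T$ serves all the finitely many $v'$. ∎

Part (i) of the next lemma is the soft covering lemma (Wyner, 1975; Cuff, 2013). We include its proof to make the uniformity explicit.

**Lemma 5.** *Let $(S,X)$ have distribution $\nu$ on finite alphabets, and let $J\ge e^{m\{I(S;X)+\epsilon\}}$.*

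*(i) There are strings $s^1,\dots,s^J$ of length $m$ such that $\tilde\nu=J^{-1}\sum_h\bigotimes_t\nu(\cdot\mid s_t^h)$ satisfies $\|\tilde\nu-\nu_X^{\otimes m}\|_{TV}\le Cm^{-2}$.*

*(ii) Given positive sub-probabilities $u_s$ on the alphabet of $X$, there are strings such that $\tilde Q=J^{-1}\sum_h\bigotimes_tu_{s_t^h}$ satisfies*
$$
D(\nu_X^{\otimes m}\|\tilde Q)\le m\,E\,D(\nu_{X\mid S}\|u_S)+C.
$$

*The constants depend only on $\epsilon$, the alphabet sizes, and, in (ii), $\min_{s,x}u_s(x)$.*

*Proof.* Draw the strings independently from $\nu_S^{\otimes m}$. For each $x$, the ratio $\tilde\nu(x)/\nu_X^{\otimes m}(x)$ is an average of $J$ independent nonnegative terms with mean one. Discard terms larger than $e^{m(I+\epsilon/2)}$, where $I=I(S;X)$. The remaining average has variance at most $e^{-m\epsilon/2}$.

The expected discarded mass is the probability that a sum of $m$ independent copies of $\log\{\nu(X\mid S)/\nu_X(X)\}$ exceeds its mean by more than $m\epsilon/2$. Each summand is bounded in absolute value by $-\log\nu(S,X)$, whose fourth moment is bounded in terms of the alphabet sizes. The probability is therefore at most $Cm^{-2}$. This proves (i) in expectation.

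For (ii), convexity gives $E\,D(\tilde\nu\|\tilde Q)\le m\,E\,D(\nu_{X\mid S}\|u_S)$. Moving the first argument by $t$ in total variation changes its entropy by at most $Cmt+\log2$. It changes the expectation of $-\log\tilde Q$ by at most $Cmt$. Now apply the expectation bound from (i). ∎

**Lemma 6.** *Fix a block family with $f$ factors and let $k\ge fq+1$. Let $Q^0$ be the cell vector of an equally weighted mixture of $J\le H$ products of $q$ members. For all large $q$, all $n$, and all $\boldsymbol y$,*
$$
M(\boldsymbol y)\ge\exp\{-CJ(q^2\log q+\log J)-Cn\}\prod_iQ^0(y_i).
$$

*Proof.* Define a reference parameter with $\Sigma=I$ and the following independent factors:

- The first factor has mean $q$, variance one, and loadings $b/q$ in every block.
- The next $fq$ factors are the vectors $\xi$ of the $q$ blocks, with loadings $\Gamma$.
- Any remaining factors are standard Gaussian with zero loadings.

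Consider the box where every entry of $\Lambda$, $(\sigma_j^2)$, and $(\mu_h,\Delta_h)_{h\le J}$ is within $q^{-4}$ of its reference value.

Let $\varphi^0_h$ be the density of the $h$th product, with mean $m_h$. Its covariance has spectrum in $[1,C]$. On the box, the mean and covariance of the $h$th latent density $\varphi_h$ differ from those of $\varphi_h^0$ by $O(1/q)$ in Euclidean and operator norm. Therefore
$$
\log\{\varphi_h(z)/\varphi_h^0(z)\}\ge-C-C|z-m_h|^2/q.
$$
Under $\varphi_h^0$, the blocks are independent and come from a finite family, so $E(|z-m_h|^2\mid O_y)\le Cq$. Jensen's inequality gives $\int_{O_y}\varphi_h\ge e^{-C}\int_{O_y}\varphi_h^0$.

Require also that $\alpha\in[1,2]$, and that $(J-h+1)V_h\in[1/4,1/2]$ for every $h\le J$ with $h<H$. This event has probability at least $e^{-C}(8J)^{-J}$ and implies $\pi_h\ge1/(4J)$ for $h\le J$. On its intersection with the box, $Q_\theta\ge e^{-C}Q^0$.

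It remains to bound the prior mass of the box. Restrict the local precisions of the loadings to $[1,2]$ and the multiplicative increments to $[1,1+1/k]$. This has probability at least $e^{-Cq^2}$, and it keeps every loading precision in $[1,2e]$. The density of $(\Lambda,\Sigma)$ on the box is then at least $e^{-Cq^2}$.

On the box, $\Delta_h$ has spectrum bounded above and away from zero, and $|\mu_h-\mu_0|^2\le Cq^2$. The logarithm of the inverse Wishart normalizing constant is $O(q^2\log q)$. Hence each $(\mu_h,\Delta_h)$ has density at least $e^{-Cq^2\log q}$. The box has $O(Jq^2)$ sides of length $2q^{-4}$, which gives the bound. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**Part (a).** The main task is to show that the uniform distribution $p^{u}$ satisfies
$$
L_0(p^{u},M)\ge cN \tag{5}
$$
for some $c>0$ and all large $q$. Choose $\epsilon>0$ with $r+\log2+5\epsilon\le\log K$, and take $A$ from Lemma 1. Choose an integer $B$ so large that $\zeta=(K^2+1)/B$ satisfies $\zeta\le1$ and $\zeta\log(8eK/\zeta)\le\epsilon$.

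*Step 1: a subarray with few parameters.* Generate the latent array from the prior and condition on the cluster labels. Call a cluster of size $n_h$ large if $n_h>Bq$, and small otherwise. Retain all records of each large cluster and the first $\lceil n_h/B^2\rceil$ records of each small cluster. Let $U$ be the retained set, and put $N'=q|U|\ge N/B^2$.

In a large cluster, write
$$
\eta_i=\mu_0+\Delta_h^{1/2}(G_i+\kappa_0^{-1/2}G_{0h})
$$
with independent standard Gaussian vectors. This uses $k^2\le K^2n_hq/B$ parameters.

In a small cluster with $t$ retained records, let $\mathsf E$ be the $t\times k$ matrix with rows $\eta_i-\mu_0$. Put $\Psi=I_t+\kappa_0^{-1}\boldsymbol{11}'$. After integrating out $(\mu_h,\Delta_h)$, the density of $\mathsf E$ is proportional to
$$
\det(\delta^2I_k+\mathsf E'\Psi^{-1}\mathsf E)^{-(k+t+2)/2}\ \propto\ \det(\delta^2\Psi+\mathsf E\mathsf E')^{-(k+t+2)/2}.
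$$
This is the density of $\Omega^{1/2}G$, where $\Omega\sim\mathrm{IW}_t(t+2,\delta^2\Psi)$ and $G$ is an independent standard Gaussian $t\times k$ matrix (Dickey, 1967). For $q\ge B$, this representation uses $t^2\le2tq/B$ parameters.

The shared $\Lambda$ and $\Sigma^{1/2}$ add at most $2K^2q^2$ parameters. Since $n\ge q^2$, this is at most $N'/B$ for large $q$.

The retained latent array can thus be written as $\mathsf Z(\vartheta,G)$, where $G$ is standard Gaussian and independent of $\vartheta\in\mathbb R^F$, and $F\le\zeta N'$. Given $\vartheta$, the array is a nondegenerate Gaussian. Given $G$, its $KN'$ coordinates are polynomials in $\vartheta$ of degree at most two. The map $\mathsf Z$ depends only on $U$, its partition into clusters, and which clusters are large.

*Step 2: counting heavy cells.* By Warren (1968, Theorem 3), $m\ge F$ polynomials of degree at most two in $F$ variables take at most $(8em/F)^F$ strict sign patterns. This bound increases with $F$ for $F\le m$, so in our case it is at most $e^{\epsilon N'}$.

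Fix the map $\mathsf Z$. Let $\mathcal N$ be the set of arrays $\boldsymbol y_U$ that are heavy for some $\vartheta$, and choose one such $\vartheta(\boldsymbol y_U)$ for each. Summing over arrays, as in Shtarkov (1987), gives
$$
|\mathcal N|\,e^{-N'(\log2+2\epsilon)}\le E\sum_{\boldsymbol y_U\in\mathcal N}\boldsymbol1\big\{\mathsf Z(\vartheta(\boldsymbol y_U),G)\in O_{\boldsymbol y_U}\big\}\le e^{\epsilon N'}.
$$
For each $U$, there are at most $\{2\min(n,H)\}^{|U|}\le e^{(r+\epsilon)N'}$ possible maps when $q$ is large. The number of arrays $\boldsymbol y_U$ that are heavy for some map and parameter is therefore at most
$$
e^{N'(r+\log2+4\epsilon)}\le K^{N'}e^{-\epsilon N'}.
$$

Let $\mathcal A$ be the set of full arrays whose restriction to some possible $U$ is among these. Its uniform probability is at most $2^ne^{-\epsilon N/B^2}\le1/2$ for large $q$.

If $\boldsymbol y\notin\mathcal A$, then $\boldsymbol y_U$ is light whatever the labels and $\vartheta$ are. Applying Lemma 2(i) conditionally on them gives
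$$
M(\mathcal A^c)\le\exp\Big\{-\frac{\epsilon N}{B^2(A+1)}\Big\}.
$$
The log-sum inequality gives $L_0(p^{u},M)\ge\frac12\log\{1/M(\mathcal A^c)\}-\log2$. This proves (5).

*Step 3: from loss to imputation risk.* Let $u$ be the cell vector of $N_K(b,I)$ with $b=(T,-T,\dots,-T)$. Fix $T$ so large that $-\log|u|\le c/4$, and put $p'=u/|u|$. Lemma 6 with $f=0$ and $J=1$ gives
$$
L_0(p',M)\le cN/4+Cq^2\log q+Cn\le cN/2
$$
for large $q$. Apply Lemma 3 from $p^{u}$ to $p'$, and sum (2) along the segment:
$$
\gamma\sum_{i<m}\mathcal R(p^{(i)})\ge\frac{L_0(p^{u},M)-L_0(p',M)}N-\frac Cm\ge\frac c2-\frac Cm.
$$
Fix $m\ge m_0$ with $C/m\le c/4$. Then $\max_{i<m}\mathcal R(p^{(i)})\ge c/(4\gamma m)$ for all large $q$.

**Part (b).** Fix $\epsilon>0$ and $r'\in(\log(K/2),r)$. Given $Y\sim p$, let $S$ be one of the two cyclic pairs containing $Y$, chosen by a fair coin. Then $I(S;Y)=\mathcal H(S)-\log2\le\log(K/2)$.

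Lemmas 4 and 5(ii) give an equally weighted mixture $Q^0$ of $J=\lceil e^{r'q}\rceil$ products with $L_0(p,Q^0)\le\epsilon q+C$. Neither $C$ nor the block family depends on $p$. For large $q$ we have $J\le H$, so (2) and Lemma 6 give
$$
\gamma\,\mathcal R(p)\le\frac{L_0(p,M)}N\le\epsilon+\frac Cq+\frac{CJq\log q}{n}.
$$
The last two terms tend to zero, and $\epsilon$ is arbitrary. ∎

### B.2 Proof of Proposition 1

Every distribution $u$ with full support is the multinomial probit cell vector of some $N_K(b,I)$. To see this, consider $b\mapsto E\max_l(b_l+e_l)-u'b$. This function is unchanged when a constant is added to all coordinates of $b$. On $\{\max_lb_l=0\}$ it is at least $-u'b$, so it attains its minimum. Its gradient vanishes there, which gives the claim.

By compactness, finitely many such $u$ suffice to give $D(p\|u)\le\epsilon$ for every $p$. The proof of Lemma 6 uses only that cells are products of blockwise sets of positive probability. It therefore applies with $f=0$ and $J=1$, and yields $\gamma\sup_p\mathcal R(p)\le\epsilon+o(1)$. ∎

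### B.3 Proof of Theorem 2

We first record a finite-alphabet case of the argument of Berk (1966). Let $a(\theta)\ge0$ be the expected negative log-RPL of one observed record. For every $\zeta>0$, almost surely the empirical frequencies of observed records are eventually within a factor $1\pm\zeta$ of their probabilities. The average negative log-RPL is then within a factor $1\pm\zeta$ of $a(\theta)$, for all $\theta$ at once. Since $a$ is continuous and $\Pi$ has full support, for every $\epsilon>0$,
$$
a(\theta)\le\inf a+\epsilon\quad\text{in the limit}. \tag{6}
$$

In the present setting, $Q_\theta$ ranges over $\mathcal Q_{q,H}$. Up to an additive constant, $a$ equals
$$
\mathcal L(Q)=\omega L_0(p,Q)+(1-\omega)L_\gamma(p,Q).
$$

**Part (a).** For $\gamma'\in\{0,\gamma\}$, define
$$
\ell_{\gamma'}=\inf\{L_{\gamma'}(p,Q)/d:\ d,J\ge1,\ Q\in\mathcal Q_{d,J},\ \log J<rd\}.
$$
Since $r<r^*(p)$, Lemma 2(ii) gives $\ell_0>0$.

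*Step 1: $\ell_\gamma<\ell_0$.* Take $Q\in\mathcal Q_{d,J}$ with $\log J<rd$, and define $(S,Y)$ as in (4). Let $X$ be $Y$ after independent deletion. Because the entries of $Y$ are independent, every fixed set $U$ satisfies
$$
I(S;Y_U)\le\sum_{t\in U}I(Y_t;S,Y_{<t}),
$$
with equality for $U=[d]$. Averaging over the observed set gives $I(S;X)\le(1-\gamma)I(S;Y)<(1-\gamma)rd$.

Let $u_s(x)$ be $Q_s(x)$ times the probability of the missingness pattern of $x$. Data processing and (4) give $E\,D(\nu_{X\mid S}\|u_S)\le L_0(p,Q)$. Lemma 5(ii) then provides a mixture on $md$ variables, with $\lceil e^{(1-\gamma)rmd}\rceil$ components, whose loss $L_\gamma$ is at most $mL_0(p,Q)+C$.

Put $\beta=\gamma r/\log K$ and append $\lfloor\beta md\rfloor$ further variables. Model each with $K$ components, weighted by $p$ and concentrated on the respective cells, so that the total added loss is at most one. The logarithm of the number of components is at most $rmd+\log2$. For large $m$, this is less than $r$ times the new number of variables. Letting $m\to\infty$ and optimizing over $Q$ gives
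$$
\ell_\gamma\le\ell_0/(1+\beta)<\ell_0.
$$

*Step 2: a lower tail bound.* We claim that for every $\zeta>0$ there is $c>0$ such that, for large $q$ and all $Q\in\mathcal Q_{q,H}$,
$$
P\Big\{\log\frac{p(X)}{Q(X)}\le q(\ell_{\gamma'}-\zeta)\Big\}\le e^{-cq}, \tag{7}
$$
where $X$ has deletion rate $\gamma'\in\{0,\gamma\}$. We use the blowing-up method of Ahlswede et al. (1976).

Let $\mathcal E$ be the event in (7), and suppose $P(\mathcal E)>e^{-\tau^2q/2}$ for a small $\tau\in(0,1/2)$. Apply the bounded differences inequality (McDiarmid, 1989) to the Hamming distance from $X$ to $\mathcal E$. Its lower tail shows that the mean distance is at most $\tau q/2$. Its upper tail then shows that the distance is at most $\tau q$ with probability at least $1-e^{-\tau^2q/2}$.

For $U\subset[q]$, let $Q^U$ be obtained by replacing the blocks in $U$ with independent standard Gaussian blocks. If $x$ and $x'$ agree outside $U$, then
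$$
Q^U(x)\ge2^{-K|U|}Q(x'),\qquad p(x')\ge(\min_lp_l)^{|U|}p(x).
$$
Let $Q'$ be the average of $Q^{[q]}$ and all $Q^U$ with $|U|\le\tau q$. There are at most $2e^{q\mathcal H_2(\tau)}$ terms. The term $Q^{[q]}$ ensures that $\log\{p(x)/Q'(x)\}\le Cq$ for every $x$. Consequently,
$$
L_{\gamma'}(p,Q')\le q\{\ell_{\gamma'}-\zeta+\mathcal H_2(\tau)+C\tau+o(1)\}.
$$

Append $\lceil2q\mathcal H_2(\tau)/r\rceil$ standard Gaussian blocks. For large $q$, the resulting mixture is admissible in the definition of $\ell_{\gamma'}$, so its loss is at least $q\ell_{\gamma'}$. Thus $\zeta\le C\{\mathcal H_2(\tau)+\tau\}+o(1)$, which is false for small $\tau$. This proves (7).

*Step 3: the fitted mixture.* Take tensor powers of near-minimizers for $\ell_0$ and for $\ell_\gamma$. Pad them to length $q$ with standard Gaussian blocks, and average the two mixtures. The strict inequality $\log J<rd$ ensures that this uses at most $H$ components for large $q$. Hence
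$$
\inf_{\mathcal Q_{q,H}}\mathcal L\le q\{\omega\ell_0+(1-\omega)\ell_\gamma+o(1)\}.
$$

By (6), it suffices to consider an arbitrary sequence of $Q\in\mathcal Q_{q,H}$ with $\mathcal L(Q)\le\inf\mathcal L+1$. For deletion rate $\gamma'$, put $W_{\gamma'}=q^{-1}\log\{p(X)/Q(X)\}$. This variable is at least $\log\min_lp_l$, so (7) gives $E(\ell_{\gamma'}-W_{\gamma'})_+\to0$ for both values of $\gamma'$. The preceding display then forces $E|W_\gamma-\ell_\gamma|\to0$.

Set $\zeta=(\ell_0-\ell_\gamma)/3$ and
$$
\mathcal A=\{y:Q(y)\ge e^{-q(\ell_0-\zeta)}p(y)\}.
$$
By (7), $p^{\otimes q}(\mathcal A)\le e^{-cq}$. With probability tending to one, $Q(X)\ge e^{-q(\ell_\gamma+\zeta)}p(X)$. On that event, the probability of imputing a completion outside $\mathcal A$ is at most
$$
e^{-q(\ell_0-\zeta)}p(X)/Q(X)\le e^{-\zeta q}.
$$
This proves (a).

**Part (b).** We first write $p$ as a mixture of two-point distributions, each with entropy $g(p)$.

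- If $\max_lp_l\le1/2$, use uniform distributions on pairs. These are the vertices of the polytope $\{v:0\le v_l\le1/2,\ \sum_lv_l=1\}$.
- Otherwise, say $p_1>1/2$. For each $l\ne1$, put masses $p_1$ and $1-p_1$ on levels $1$ and $l$, and give this distribution weight $p_l/(1-p_1)$.

In both cases, the mixture label satisfies $I(S;Y)=r^*(p)$.

By Lemma 4 and relabeling, every two-point distribution is a limit of Gaussian cell vectors. For large $q$, Lemma 5(i) therefore gives $Q'\in\mathcal Q_{q,H-1}$ with $\sum_y\{p(y)-Q'(y)\}_+\le Cq^{-2}$. Mix $Q'$ with a standard Gaussian of weight $q^{-2}$ to obtain $Q''\in\mathcal Q_{q,H}$. Then $\log\{p(y)/Q''(y)\}\le Cq$ for all $y$.

For $x\ge1$ we have $\log x\le(1+\log x)(1-1/x)$. Hence
$$
\mathcal L(Q'')\le L_0(p,Q'')\le(1+Cq)\sum_y\{p(y)-Q''(y)\}_+\le C/q.
$$
By (6) and $\omega>0$, $L_0(p,Q_\theta)\le C/q$ in the limit. The expected divergence between the true and imputed conditional distributions is $L_0-L_\gamma\le L_0$. Pinsker's inequality gives $\|P^{imp}_\theta-p^{\otimes q}\|_{TV}\le Cq^{-1/2}$. ∎

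### B.4 Proof of Theorem 3

For $\gamma'\in\{0,\gamma\}$, write $\lambda_{\gamma'}(p)=\inf_\theta L_{\gamma'}(p,Q_\theta)$. By (6), $L_\gamma(p,Q_\theta)$ is arbitrarily close to $\lambda_\gamma(p)$ in the limit.

Suppose $k\ge fq+1$. Then any mixture of at most $H$ products from a block family with $f$ factors has its cell vector in the closure of $\{Q_\theta\}$. To see this, use the reference parameter of Lemma 6 and let the variance of the first factor tend to zero.

**Part (a).** Since $\log H<q\log(K/2)$, Lemma 2(ii) with small $\epsilon$ gives $\lambda_0(p^{u})>0$. Choose $p'=u/|u|$ as in Step 3 of Section B.1, with $T$ so large that
$$
\lambda_0(p')\le-q\log|u|\le\lambda_0(p^{u})/2.
$$
Taking infima in Lemma 3 and summing gives, for large $m$,
$$
\sum_{i<m}\{\lambda_0(p^{(i)})-\lambda_\gamma(p^{(i)})\}\ge\lambda_0(p^{u})/2-Cq/m>0.
$$
Hence some $p=p^{(i)}$ has $\lambda_0(p)>\lambda_\gamma(p)$. In the limit, $L_0(p,Q_\theta)-L_\gamma(p,Q_\theta)$ is at least half of this gap. The difference depends only on $\bar Q_\theta$, and it is continuous and zero at $p^{\otimes q}$. Thus $\bar Q_\theta$ stays outside a neighborhood of $p^{\otimes q}$.

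**Part (b).** Partition $[K]$ into $\{1,2\},\{3,4\},\dots$, with a final singleton if $K$ is odd. Write $p=\sum_sw_sv^{(s)}$ accordingly. By Lemma 4, choose $u_s$ with $D(v^{(s)}\|u_s)\le\epsilon$. The mixture $(\sum_sw_su_s)^{\otimes q}$ has at most $\lceil K/2\rceil^q$ components, and its loss is at most $q\epsilon$ by convexity. Therefore $\lambda_\gamma(p)=0$.

Every missingness pattern contributes a nonnegative amount to $L_\gamma$, so $L_\gamma\ge(1-\gamma)^qL_0$. Hence $L_0(p,Q_\theta)$ is arbitrarily small in the limit. Since $D(p^{\otimes q}\|\bar Q_\theta)\le L_0(p,Q_\theta)$, Pinsker's inequality completes the proof. ∎
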